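\documentclass[12pt, reqno]{amsart}
\usepackage{amssymb, amsmath, fullpage}
\usepackage[colorlinks, citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\qede}{\hfill $\diamond$}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\C}{\mathbb C}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Convex analysis in groups: the price of non-divisibility}
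\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We measure how the failure of divisibility governs convex analysis in an abelian group. Suppose the group has rank $d$, and let $\rho$ be the largest rank of a convex subgroup which is a lattice modulo torsion. We prove that the Helly number lies between $2^\rho$ and $(2(d-\rho)+1)4^\rho$. The same bounds hold for every additive subgroup of $\R^d$, where Doignon's bound $2^d$ can fail by an exponential factor. We deduce a sandwich theorem for all groups of finite rank. We also determine which groups allow an analogue of the ceiling function, answering a question of Borwein and Giladi.
\end{abstract}

\maketitle

\section*{Part I: Divisibility and Helly's theorem}

\section{Introduction}

Convexity can be defined without scalars. Following Borwein and Giladi~\cite{BG15}, call an element $x$ of an abelian group $X$ a \emph{convex combination} of $x_1,\dots,x_n$ if there are positive integers $m_i$ with
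\begin{align}\label{comb}
mx=\sum_{i=1}^n m_ix_i,\qquad m=\sum_{i=1}^n m_i.
\end{align}
For $X=\Q^d$ this leads to linear programming, and for $X=\Z^d$ to integer programming. Two problems about the groups in between are left open in~\cite{BG15}. The first, which motivated that paper, is to account for the difficulty of integer programming in terms of non-divisibility~\cite[Section 7]{BG15}. The second is to find the groups in which value functions can be rebuilt from something like the ceiling~\cite[Section 6]{BG15}.

A standard measure of difficulty is the \emph{Helly number} $h$, the number of convex constraints that may be needed to certify infeasibility. It equals $d+1$ for $\R^d$, it equals $2^d$ for $\Z^d$~\cite{Doi73,Bel77,Sca77}, and it equals $(l+1)2^r$ for $\Z^r\times\R^l$~\cite{Hof79,AW12}. This settles the closed subgroups of $\R^d$. Other subgroups are harder, since restricting to a flat can reveal a lattice that the closure does not see. De Loera, La Haye, Oliveros and Rold\'an-Pensado~\cite{DLOR15} proved the bound $2d$ for modules over a dense subring of $\R$. They also found a subgroup of $\R^3$ with $h\ge9$, and conjectured that $h$ is always finite.

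Our main result, Theorem~\ref{thm main}, estimates the Helly number of each individual group. For a subgroup $G\subseteq\R^d$, let $\rho$ be the largest rank of a discrete group obtained by intersecting $G$ with a linear subspace. Then
\begin{align}\label{main}
2^{\rho}\ \le\ h(G)\ \le\ \big(2(d-\rho)+1\big)\,4^{\rho}\ \le\ 4^d.
\end{align}
Thus $\rho$ determines $\log h(G)$ up to a factor of two and an additive term of order $\log d$. For an abstract group $X$ of rank $d$ we define a \emph{defect of divisibility} $\delta\in\{0,\dots,d\}$, and obtain
\[
2^{\delta(n-d)}\le h(X^n)\le (2dn+1)\,4^{\delta n}.
\]
So programs in $n$ variables over $X$ have linearly many binding constraints if the defect is zero. Otherwise they can have exponentially many, at a rate proportional to the defect.

Section~\ref{sec basics} contains the definitions. Section~\ref{sec examples} gives examples, one of which shows that the base $4$ in~\eqref{main} cannot be replaced by any number below $9^{1/3}\approx2.08$. In Section~\ref{sec prices} we construct a potential on finite sets of lattice points. The method there comes from Luo's algorithm for integer programming~\cite{Luo26}. The ideas of putting prices on linear forms, branching on free forms, and finding a lattice point by H\"ormander's theorem are taken from that work. We use a different potential, which gives the base $4$, and we prove the properties we need. Section~\ref{sec helly} carries the potential through the changing lattices of an arbitrary group and proves~\eqref{main}.

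Part II (Sections~\ref{sec interpolate} and~\ref{sec ceiling}) concerns duality. Separation by a single half-space is known under additional hypotheses on the sets, see~\cite{JP15,LM26}. In Section~\ref{sec interpolate} we prove a sandwich theorem with no such hypotheses, using a number of affine pieces that is again governed by $\rho$. In Section~\ref{sec ceiling} we give the question about ceilings a precise form and answer it. A group allows a ceiling exactly when it is finitely generated modulo torsion or has no homomorphism onto $\Z$.

\section{Convex basics}\label{sec basics}

All groups are abelian. A \emph{flat} is an affine subspace.

\subsection{Convexity in groups of finite rank}

\begin{definition}[Convex sets and functions~\cite{BG15}]
A subset of $X$ is convex if it contains all convex combinations of its elements. A function $f:X\to[-\infty,\infty]$ is convex if~\eqref{comb} implies $mf(x)\le\sum_i m_if(x_i)$, where $\infty-\infty=\infty$. It is concave if $-f$ is convex, and generalised affine if it is both convex and concave.
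\end{definition}

Suppose that $X$ has finite rank $d$, that is, $X\otimes\Q\cong\Q^d$. The kernel of the natural map $j:X\to\Q^d$ is the torsion subgroup. A rational point in the real convex hull of rational points is a rational convex combination of them. Also, an equation that holds modulo torsion holds exactly after multiplication by a positive integer. Hence the convex subsets of $X$ are the sets $j^{-1}(C)$ with $C\subseteq\R^d$ convex.

We may therefore replace $X$ by $G=j(X)$. More generally we allow any subgroup $G\subseteq\R^d$, rational or not. Convex hulls are taken in $\R^d$.

\begin{definition}[Helly number]
The number $h(G)$ is the least $h$ such that every finite family of convex sets whose intersection misses $G$ has a subfamily of at most $h$ sets whose intersection misses $G$. We put $h(X)=h(j(X))$.
\end{definition}

\begin{remark}\label{rem empty}
Let $V\subseteq G$ be the vertex set of a polytope containing no other point of $G$. The sets $\conv(V\setminus\{y\})$, $y\in V$, show that $h(G)\ge|V|$. \qede
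\end{remark}

\subsection{Measures of non-divisibility}

\begin{definition}[Lattice rank]
The number $\rho(G)$ is the largest rank of a discrete group of the form $G\cap U$, where $U$ is a linear subspace. We put $\rho(X)=\rho(j(X))$.
\end{definition}

\begin{definition}[Defect of divisibility]
Let $X$ have rank $d$, and choose coordinates with $\Z^d\subseteq G=j(X)$. Let $k$ be the largest integer such that $G/\Z^d$ contains $(\Z/N\Z)^k$ for arbitrarily large $N$. The defect of $X$ is $\delta(X)=d-k$.
\end{definition}

For instance $\delta(\Z^r\times\Q^l)=r$. If $X$ is \emph{semidivisible}, meaning that $pX=X$ for some prime $p$, then $\delta(X)=0$. The next result also shows that $\delta$ does not depend on the coordinates.

\begin{prop}[Lattice rank of powers]\label{prop powers}
If $X$ has rank $d$ and defect $\delta$, then $\delta(n-d)\le\rho(X^n)\le\delta n$ for all $n\ge1$.
\end{prop}

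\begin{proof}
Let $U\subseteq\R^{dn}$ be a rational subspace with $\dim U>\delta n$, and let $L=U\cap\Z^{dn}$. The group $N^{-1}\Z^{dn}/\Z^{dn}$ has order $N^{dn}$, and the image of $N^{-1}L$ in it has order $N^{\dim U}$. For arbitrarily large $N$ it also contains a subgroup of $G^n/\Z^{dn}$ of order $N^{kn}$. These two subgroups share at least $N$ elements. So $L$ has infinite index in $G^n\cap U$, which is therefore not discrete. This proves the upper bound.

For the lower bound assume $\delta>0$ and $n>d$, and view elements of $G^n$ as $d\times n$ matrices. The complex matrices of rank at most $k$ form a cone of codimension $\delta(n-k)$. Hence there is a rational subspace $U$ of dimension $\delta(n-k)$ whose complexification meets this cone only at $0$. By the Nullstellensatz there is a positive integer $M$ such that, for every primitive $u\in U\cap\Z^{dn}$, the greatest common divisor of the minors of $u$ of order $k+1$ divides $M$. In particular, the $(k+1)$-st invariant factor $s$ of $u$ divides $M$.

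If $u/N\in G^n$, the columns of $u/N$ generate a subgroup of $G/\Z^d$ that contains $(\Z/N'\Z)^{k+1}$, where $N'=N/\gcd(N,s)\ge N/M$. By the choice of $k$, the number $N$ is bounded. Thus $G^n\cap U$ has bounded denominators and is discrete.
\end{proof}

\subsection{Flats}

A \emph{$G$-flat} is the affine hull $E$ of a nonempty subset of $G$. The set $G\cap E$ is a coset of a subgroup, whose lattice rank we denote by $\rho(E)$. By the structure theorem for closed subgroups of $\R^d$, there is an affine surjection $\pi_E:E\to\R^{r(E)}$ with
\[
\overline{G\cap E}=\pi_E^{-1}\big(\Z^{r(E)}\big),\qquad \pi_E(G\cap E)=\Z^{r(E)}.
\]
The number $r(E)$ can increase when $E$ shrinks. The lattice rank limits this.

\begin{prop}[Passing to a subflat]\label{prop flats}
Let $E'\subseteq E$ be $G$-flats, and let $r_0=\dim\pi_E(E')$.
\begin{enumerate}
\item[(a)] On $E'$ we have $\pi_E=\phi\circ\pi_{E'}$, where $\phi$ is an affine map of rank $r_0$ which takes integer points to integer points.
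\item[(b)] $\rho(E')-r_0\le\rho(E)-r(E)$. In particular, $r(E)\le\rho(E)$.
\end{enumerate}
\end{prop}

\begin{proof}
The fibres of $\pi_{E'}$ over integer points are connected subsets of $\overline{G\cap E}$. So $\pi_E$ is constant and integral on each of them, which gives (a).

For (b), translate so that $0\in E'$ and $\pi_E$ is linear. Let $U\subseteq E'$ be a subspace spanned by a discrete group $G\cap U$ of rank $\rho(E')$. Choose $r(E)-r_0$ points of $G\cap E$ whose images are independent modulo $\pi_E(E')$, and let $U'$ be spanned by these points and $U$. An element of $G\cap U'$ near $0$ lies in $\ker\pi_E$, hence in $U$, and so equals $0$. Thus $G\cap U'$ is discrete of rank $\rho(E')+r(E)-r_0$. For the last assertion, take $E'$ to be a point.
\end{proof}

\section{Examples}\label{sec examples}

\begin{example}[Hidden lattices]
The group $G=\Z[\frac12]^n\times\Z[\frac13]^n$ is dense in $\R^{2n}$, but it meets the diagonal in a copy of $\Z^n$. Hence $h(G)\ge2^n$, while the closure of $G$ has Helly number $2n+1$. \qede
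\end{example}

\begin{example}[The dyadic plane]\label{ex dyadic}
The group $X=\Z[\frac12]^2$ is semidivisible; see~\cite{ACGT23} for linear programming over it. Take the segments $[(0,2),(1,0)]$ and $[(2,0),(0,1)]$, which~\cite{BG15} uses in $\Z^2$, and let $A$ and $B$ be their traces on $X$. These are disjoint, since the segments cross at $(\frac23,\frac23)$.

A convex set containing $A$ and $(0,0)$ contains $(0,1)\in B$. A convex set containing $B$ and $(0,0)$ contains $(1,0)\in A$. So no partition of $X$ into two convex sets separates $A$ from $B$. Semidivisibility is therefore not enough for the interpolation theorem and Stone's lemma as stated in~\cite[Section 4]{BG15}. Theorem~\ref{thm sandwich} gives a replacement. \qede
\end{example}

The next example develops the three-dimensional one in~\cite[Example 4.2]{DLOR15}, in a form that survives taking products.

\begin{example}[Beyond Doignon's bound]\label{ex nine}
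Let $u_1=(0,0)$, $u_2=(1,0)$, $u_3=(0,1)$, and let $Q$ be the convex hull of the nine points
\[
y_{ik}=\big(u_i+u_k,\ \sgn(k-i);\ u_i\big)\in\Z^3\times\Z^2,\qquad 1\le i,k\le3.
\]
Note that $y_{ii}+y_{kk}=y_{ik}+y_{ki}$. If the first two coordinates of $y\in Q$ are integers, they form a point $u_i+u_k$ on the boundary of the triangle $\conv\{2u_1,2u_2,2u_3\}$. It follows that $y\in[y_{ik},y_{ki}]$. If the third coordinate is also an integer, then either $y$ is one of the nine points or its last two coordinates are $(u_i+u_k)/2\notin\Z^2$. The nine points are in convex position, even after projection to $\Z^3$.

Hence $Q^t$ meets $\Z^{3t}\times\Z[\frac13]^{2t}$ only in its $9^t$ vertices. This group has $\rho=3t$ and $h\ge9^{t}$.

Now apply $w\mapsto\sum_i\theta_iw_i$ to the last $2t$ coordinates, where $\theta_1,\dots,\theta_{2t}\in\R$ are independent over $\Q$. The image of $Q^t$ meets $G=\Z^{3t}\times\sum_i\Z\theta_i$ only in its $9^t$ vertices. So this subgroup of $\R^{3t+1}$ has $h(G)\ge9^t$. \qede
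\end{example}

\section{Prices on linear forms}\label{sec prices}

Fix $c>1$ and put $\kappa=(c+1)^{c+1}/c^c$. Then $\kappa$ decreases to $4$ as $c$ decreases to $1$.

\subsection{The potential}

\begin{definition}[Pricing and potential]
A \emph{pricing} consists of a basis $x=(x_1,\dots,x_r)$ of the linear forms on $\C^r$ and a vector $v\in[0,\infty)^r$. The \emph{cost} of a monomial $x^\alpha$ is $v\cdot\alpha$. For a finite set $A\subseteq\R^r$, let $\F_s(A)\subseteq\C^A$ be spanned by the restrictions of the monomials of cost at most $s$. With $|v|=\sum_iv_i$, define
\[
S(A;x,v)=\int_0^\infty e^{-s}\dim\F_s(A)\,ds,\qquad \Theta(A)=\inf_{(x,v)}e^{c|v|}S(A;x,v).
\]
\end{definition}

Call a set $\B$ of exponents a \emph{basis} if its monomials restrict to a basis of $\C^A$. Call it \emph{cheapest} if, for every $s$, its monomials of cost at most $s$ span $\F_s(A)$. The greedy algorithm gives a cheapest basis. We may take all exponents below $|A|$, since on $A$ the power $x_i^{|A|}$ is a combination of lower powers. Moreover,
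\begin{align}\label{max}
S(A;x,v)=\max_{\B}\sum_{\alpha\in\B}e^{-v\cdot\alpha},
\end{align}
and the maximum is attained exactly at the cheapest bases. As $x$ varies, \eqref{max} gives only finitely many continuous functions of $v$. They are at least $1$ when $A\ne\emptyset$. So the infimum defining $\Theta(A)$ is attained, at what we call an \emph{optimal} pricing.

\begin{prop}[Properties of the potential]\label{prop potential}
Let $A$ be finite and nonempty.
\begin{enumerate}
\item[(a)] $\Theta(A)\ge1$, and $\Theta(A')\le\Theta(A)$ for $A'\subseteq A$.
\item[(b)] If $\phi$ is an affine map whose linear part has a kernel of dimension $k$, then $\Theta(A)\le\kappa^k\Theta(\phi(A))$. In particular, $\Theta(A)\le\kappa^r$ for $A\subseteq\R^r$.
\item[(c)] If an optimal pricing has $v_1=0$, then $\sum_{\lambda\in x_1(A)}\Theta(A\cap\{x_1=\lambda\})\le\Theta(A)$.
\end{enumerate}
\end{prop}

\begin{proof}
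Part (a) holds because $1\in\F_0(A)$ and $\F_s(A)$ restricts onto $\F_s(A')$.

For (b), take an optimal pricing $(x,v)$ for $\phi(A)$. Choose a maximal independent set among the linear parts of the $x_i\circ\phi$, and keep their prices. Complete it to a basis with $k$ forms of price $u=\log(1+1/c)$. Adding constants to the forms does not change the spaces $\F_s$, so
\[
\dim\F_s(A)\le\sum_{\beta\in\Z_{\ge0}^k}\dim\F_{s-u|\beta|}(\phi(A)).
\]
Integrate, and use $e^{cu}/(1-e^{-u})=\kappa$. For the last assertion, map $A$ to a point.

For (c), the indicator of each fibre of $x_1$ in $A$ is a polynomial in $x_1$, and so costs nothing. Hence $\F_s(A)$ is the direct sum of the corresponding spaces on the fibres.
\end{proof}

\subsection{Branching}

We use three facts from complex analysis. A \emph{divisor over $\C^r$} is a prime divisor $\Delta$ on a smooth variety with a birational morphism to $\C^r$. We write $a_\Delta$ for one plus the order along $\Delta$ of the Jacobian of this morphism.

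\begin{enumerate}
\item[(R)] Let $g\ne0$ be a polynomial and $\sigma>0$. If $\sigma\ord_\Delta g<a_\Delta$ for every divisor over $\C^r$, then $|g|^{-2\sigma}$ is locally integrable. This follows from resolution of singularities, see~\cite[Section 1]{DK01}.
\item[(S)] Suppose that entire functions $f_\tau$ tend locally uniformly to $g\ne0$ as $\tau\to0$, and that $|g|^{-2\sigma}$ is integrable near $0$. If $0<\sigma'<\sigma$, then $|f_\tau|^{-2\sigma'}$ is integrable near $0$ for small $\tau$~\cite[Theorem 0.2]{DK01}.
\item[(H)] On the torus $(\C^*)^r$ with Haar measure, let $\varphi\not\equiv-\infty$ be plurisubharmonic, and let $\psi$ be smooth and strictly plurisubharmonic. Let $\chi$ be smooth with compact support, and let $e^{-\varphi}$ be integrable on the support of $\bar\partial\chi$. Then $\bar\partial u=\bar\partial\chi$ has a solution with $\int|u|^2e^{-\varphi-\psi}<\infty$. This is H\"ormander's theorem in the form~\cite[Corollary 5.3]{Dem12}, applied to $(r,1)$-forms and the K\"ahler form $i\partial\bar\partial\psi$.
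\end{enumerate}

The following is our counterpart of~\cite[Theorem 5.1]{Luo26}.

\begin{thm}[Branching]\label{thm branch}
Let $r\ge1$, and let $A\subseteq\Z^r$ be finite and nonempty. Assume that the interior of $\conv(A)$ contains no integer point. Then $A$ is covered by finitely many proper flats $L_1,\dots,L_m$ of $\R^r$, each meeting $A$, such that $\sum_i\Theta(A\cap L_i)\le\Theta(A)$.
\end{thm}

\begin{proof}
If $\aff(A)\ne\R^r$, take this single flat. Otherwise fix an optimal pricing $(x,v)$. If some price is zero, use Proposition~\ref{prop potential}(c). We assume that all prices are positive, and find an interior integer point.

\emph{Step 1: leading forms.} Fix a cheapest basis $\B$, write $S=S(A;x,v)$, and put $p_\alpha=e^{-v\cdot\alpha}/S$ for $\alpha\in\B$. These numbers sum to $1$. The basis remains cheapest when $v$ is scaled, so optimality gives
\begin{align}\label{scale}
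\sum_{\alpha\in\B}p_\alpha\,v\cdot\alpha=c|v|.
\end{align}

Near the identity of $(\C^*)^r$, choose coordinates $t$ in which the characters are $z^a=\exp(\sum_ix_i(a)t_i)$. Then $\partial_i=\partial/\partial t_i$ multiplies $z^a$ by $x_i(a)$. We assign the cost $v\cdot\beta$ also to $t^\beta$ and $\partial^\beta$.

For $\alpha\in\B$, let $f_\alpha$ be the combination of the $z^a$, $a\in A$, with $\partial^\beta f_\alpha(0)=\delta_{\alpha\beta}$ for $\beta\in\B$. As $\B$ is cheapest, $\partial^\gamma f_\alpha(0)=0$ for every $\gamma$ with $v\cdot\gamma<v\cdot\alpha$. So the terms of least cost in the Taylor series of $f_\alpha$ form a polynomial $g_\alpha$ of cost $v\cdot\alpha$.

Put $\gr_s=\F_s(A)/\F_{<s}(A)$. A polynomial $q(x)$ all of whose monomials have cost $s$ has a class $[q]\in\gr_s$. \emph{The function $q(\partial)g_\alpha$ depends only on $[q]$.} Indeed, if $[q]=0$, then $q-q'$ vanishes on $A$ for some $q'$ whose monomials cost less than $s$. Then $(q-q')(\partial)f_\alpha=0$, and the part of cost $v\cdot\alpha-s$ in this identity is $q(\partial)g_\alpha=0$.

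If $s>v\cdot\alpha$, then $q(\partial)g_\alpha=0$. If $s=v\cdot\alpha$, it is the coefficient of $[x^\alpha]$ when $[q]$ is written in the basis of $\gr_s$ given by $\B$.

\emph{Step 2: a Wronskian estimate.} We claim that every divisor $\Delta$ over $\C^r$ satisfies
\begin{align}\label{lc}
\sum_{\alpha\in\B}p_\alpha\ord_\Delta g_\alpha\le c\,a_\Delta.
\end{align}
Let $K=\C(t)$, and let $\mathcal O\subseteq K$ be the valuation ring of $\Delta$. Take local algebraic coordinates $y_i$ at a general point of $\Delta$, with $\Delta=\{y_1=0\}$. Let $\mathcal L$ be the $\mathcal O$-module of derivations with basis $y_1\partial/\partial y_1,\partial/\partial y_2,\dots,\partial/\partial y_r$. Its elements do not decrease $\ord_\Delta$. The determinant of this basis with respect to $\partial_1,\dots,\partial_r$ has order $a_\Delta$.

Let $V_u$ be the $K$-span of the $\partial_i$ with $v_i\le u$. For each price $u$, apply the Smith normal form to the image of $\mathcal L\cap V_u$ in $V_u/V_{<u}$, and lift the resulting basis. We obtain a basis of $\mathcal L$ of the form
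\[
D_i=\eta_i\sum_{k:\,v_k=v_i}M_{ik}\partial_k+(\text{an element of }V_{<v_i}),
\]
where $\eta_i\in K^*$, and $M\in\mathrm{GL}_r(\mathcal O)$ has one diagonal block for each price. The integers $w_i=\ord_\Delta\eta_i$ sum to $a_\Delta$.

Let $M_0$ be the value of $M$ at a point of $\Delta$ where it is regular and invertible. The pricing $(M_0x,v)$ has the same spaces $\F_s$, and so it is optimal. Since $v>0$, the pair $(M_0x,v+\epsilon w)$ is a pricing for small $\epsilon>0$. One basis $\B'$ is cheapest for these pricings along a sequence $\epsilon\downarrow0$. By~\eqref{max} it is also cheapest for $(M_0x,v)$. Differentiating at $\epsilon=0$ and using optimality, we get
\begin{align}\label{first order}
\sum_{\beta\in\B'}e^{-v\cdot\beta}\,w\cdot\beta\le c\,a_\Delta S.
\end{align}

For $\beta\in\B'$, put $q_\beta=(Mx)^\beta\in\mathcal O[x]$ and $D^\beta=D_1^{\beta_1}\cdots D_r^{\beta_r}$. With all coefficients written on the left,
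\begin{align}\label{expand}
D^\beta=\eta^\beta q_\beta(\partial)+(\text{terms of cost less than }v\cdot\beta).
\end{align}
Indeed, moving a coefficient past $\partial_k$ creates a term from which $\partial_k$ is missing, and $v_k>0$.

Let $N_u$ be the matrix expressing the classes $[q_\beta]$ of cost $u$, $\beta\in\B'$, through the classes $[x^\alpha]$ of cost $u$, $\alpha\in\B$. Its entries are polynomials in those of $M$, and it is invertible at $M=M_0$. So $\det N_u$ is a unit of $\mathcal O$, and these $[q_\beta]$ form a basis of $K\otimes\gr_u$.

Fix $s\ge0$, and let $\alpha\in\B$ and $\beta\in\B'$ range over the exponents of cost at most $s$. By Step 1, the square matrix $(q_\beta(\partial)g_\alpha)$ is block triangular with diagonal blocks $N_u$. Also by Step 1, for any $\gamma$ of cost $u\le s$, the row $(\partial^\gamma g_\alpha)_\alpha$ is a $K$-combination of its rows of cost $u$. Hence, by~\eqref{expand}, $(D^\beta g_\alpha)$ is the product of a triangular matrix with diagonal $(\eta^\beta)$ and the matrix $(q_\beta(\partial)g_\alpha)$. Since $D^\beta$ does not decrease orders,
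\[
\sum_{\alpha\in\B,\ v\cdot\alpha\le s}\ord_\Delta g_\alpha\ \le\ \ord_\Delta\det(D^\beta g_\alpha)\ =\sum_{\beta\in\B',\ v\cdot\beta\le s}w\cdot\beta.
\]
Multiply by $e^{-s}$, integrate over $s\ge0$ and apply~\eqref{first order}. This proves~\eqref{lc}.

\emph{Step 3: an isolated singularity.} Put $\epsilon=(1-1/c)/2$. By~\eqref{scale}, there are rationals $0<\theta_\alpha<p_\alpha/c$ with
\begin{align}\label{theta}
\sum_\alpha\theta_\alpha\,v\cdot\alpha+\epsilon\min_iv_i\ge|v|.
\end{align}
Let $m$ be a common denominator, and put $f=\prod f_\alpha^{m\theta_\alpha}$ and $g=\prod g_\alpha^{m\theta_\alpha}$. By~\eqref{lc} and (R), $|g|^{-2\sigma}$ is locally integrable for some $\sigma>1/m$. If $s_0$ is the cost of $g$, then $\tau^{-s_0}f(\tau^{v_1}t_1,\dots,\tau^{v_r}t_r)$ tends to $g$ as $\tau\downarrow0$. By (S), $|f|^{-2/m}$ is integrable near the identity.

On the torus, define
\[
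\varphi=\frac1m\log|f|^2+\epsilon\log\sum_{a,a'\in A}|z^a-z^{a'}|^2,\qquad
\psi=\Big(1-\epsilon-\sum_\alpha\theta_\alpha\Big)\log\sum_{a\in A}|z^a|^2.
\]
The coefficient in $\psi$ exceeds $\epsilon$. Since $\aff(A)=\R^r$, the function $\psi$ is strictly plurisubharmonic, and $\sum|z^a-z^{a'}|^2$ is comparable to $|t|^2$ near the identity. Thus $e^{-\varphi}$ is locally integrable on a punctured neighbourhood of the identity.

On the polydisc $|t_i|\le\tau^{v_i}$, which has volume $\pi^r\tau^{2|v|}$, inequality~\eqref{theta} bounds $e^{-\varphi}$ below by a positive constant times $\tau^{-2|v|}$. The integrals over these shrinking polydiscs do not tend to zero. So $e^{-\varphi}$ is not integrable on any neighbourhood of the identity.

\emph{Step 4: the lattice point.} Let $\chi$ be a cut-off function with small support, equal to $1$ near the identity, and take $u$ from (H). Near the identity $u$ is holomorphic, and Step 3 forces it to vanish at the identity. Hence $F=\chi-u$ is a nonzero holomorphic function on the torus.

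Put $\xi_i=\log|z_i|$ and $H(\xi)=\max_{a\in A}a\cdot\xi$. Then $\varphi+\psi-2H$ is bounded above, and so $\int|F|^2e^{-2H}<\infty$. Let $b\in\Z^r$ be the exponent of a nonzero Laurent coefficient of $F$. Parseval's identity gives
\[
\int_{\R^r}e^{2(b\cdot\xi-H(\xi))}\,d\xi<\infty.
\]
If $b$ were not interior to $\conv(A)$, some $\xi_0\ne0$ would have $b\cdot\xi_0\ge H(\xi_0)$. The integrand would then be bounded away from zero within distance $1$ of the ray $\R_+\xi_0$. So $b$ is an interior point.
\end{proof}

\section{Helly's theorem for groups}\label{sec helly}

\begin{thm}[The price of non-divisibility]\label{thm main}
Let $G$ be a subgroup of $\R^d$ with lattice rank $\rho$. Then
\[
2^\rho\le h(G)\le\big(2(d-\rho)+1\big)4^\rho.
\]
The same bounds hold for every abelian group of rank $d$ and lattice rank $\rho$.
\end{thm}

\begin{proof}
For the lower bound, apply Remark~\ref{rem empty} to a fundamental parallelepiped of a lattice $G\cap U$ of rank $\rho$. We turn to the upper bound.

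\emph{Step 1: a tight system.} Suppose that $n\ge2$ convex sets have no common point in $G$, while for each $i$ some $u_i\in G$ lies in all but the $i$-th. Replace the $i$-th set by $\conv\{u_k:k\ne i\}$, and describe these polytopes by finitely many closed half-spaces. Each half-space misses at most one $u_i$. So a minimal subfamily whose intersection misses $G$ has at least $n$ members.

We may therefore assume that the sets are half-spaces $H_i=\{\ell_i\ge0\}$, with $\ell_i$ affine. Let $Q$ be a polytope containing the corresponding points $u_i$.

We now relax the constraints, as in~\cite{Bel77,Sca77}. For $i=1,\dots,n$ in turn, let $W_i$ be the set of points of $G\cap Q$ lying in all the current half-spaces other than $H_i$. It contains $u_i$ and misses $H_i$. Add a constant to $\ell_i$ so that $\sup_{W_i}\ell_i=0$. Redefine $H_i$ as $\{\ell_i>0\}$ if the supremum is attained, and as $\{\ell_i\ge0\}$ otherwise. The half-spaces only grow, and $G\cap Q\cap\bigcap_iH_i$ remains empty.

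For each $i$, choose a convergent sequence $(y_i^\nu)_\nu$ in $W_i$ with $\ell_i(y_i^\nu)\to0$. Its limit $y_i$ lies in
\[
P=Q\cap\{\ell_1\ge0,\dots,\ell_n\ge0\}.
\]

\emph{Step 2: a budget for each flat.} For a flat $E$, let $I(E)$ be the set of $i$ such that $y_i^\nu\in E$ for infinitely many $\nu$. For integers $0\le\sigma\le l$, put $b(l,\sigma)=(2(l-\sigma)+1)\kappa^\sigma$. This is increasing in $\sigma$, as $\kappa>3$. For a $G$-flat $E$, define
\[
A(E)=\pi_E(P\cap E)\cap\Z^{r(E)},\qquad N(E)=b\big(\dim E-r(E),\ \rho(E)-r(E)\big).
\]
We shall prove that
\begin{align}\label{claim}
|I(E)|\le N(E)\,\Theta(A(E)).
\end{align}
For $E=\aff(G)$, Proposition~\ref{prop potential}(b) then gives $n\le(2(d-\rho)+1)\kappa^\rho$. Letting $c\downarrow1$ proves the theorem.

First we compare budgets. Let $E'\subseteq E$ be $G$-flats, and put $r_0=\dim\pi_E(E')$. The fibres of $\pi_E$ have dimension $l=\dim E-r(E)$. Write $l-k=\dim E'-r_0$ for the dimension of the fibres of its restriction to $E'$, so that $k\ge0$. Propositions~\ref{prop flats}(a) and~\ref{prop potential} give
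\[
\Theta(A(E'))\le\kappa^{r(E')-r_0}\,\Theta\big(A(E)\cap\pi_E(E')\big).
\]
By Proposition~\ref{prop flats}(b),
\[
\kappa^{r(E')-r_0}N(E')=b(l-k,\rho(E')-r_0)\le b(l,\rho(E')-r_0)-2k\le N(E)-2k.
\]
Therefore
\begin{align}\label{budget}
N(E')\,\Theta(A(E'))\le\big(N(E)-2k\big)\,\Theta\big(A(E)\cap\pi_E(E')\big).
\end{align}

\emph{Step 3: induction on $\dim E$.} Write $A=A(E)$, $r=r(E)$ and $\pi=\pi_E$. If $i\in I(E)$, then along a subsequence the integer points $\pi(y_i^\nu)$ converge to $\pi(y_i)$. So they eventually equal $\pi(y_i)$, and $\pi(y_i)\in A$. We may thus assume that $A\ne\emptyset$. There are three cases.

\emph{Case 1: $r\ge1$ and $\conv(A)$ has no interior integer point.} Take the flats $L_1,\dots,L_m$ of Theorem~\ref{thm branch}, and put $E_s=\aff(G\cap\pi^{-1}(L_s))$. These are proper $G$-flats in $E$, and the preceding observation gives $I(E)\subseteq\bigcup_sI(E_s)$. By induction and~\eqref{budget},
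\[
|I(E)|\le N(E)\sum_s\Theta(A\cap L_s)\le N(E)\Theta(A).
\]

In the remaining cases $\pi(P\cap E)$ has an interior integer point. This includes $r=0$.

\emph{Case 2: $P\cap E$ has nonempty interior in $E$.} That interior maps onto the interior of $\pi(P\cap E)$. It therefore meets $\overline{G\cap E}$, and so contains a point $y\in G$. Some $H_i$ misses $y$, which means that $H_i$ is open and $\ell_i(y)=0$. Since $\ell_i\ge0$ near $y$ in $E$, it vanishes on $E$. Thus $H_i$ misses $E$, and $I(E)\subseteq\{i\}$. The right side of~\eqref{claim} is at least $1$.

\emph{Case 3: $P\cap E$ has empty interior in $E$.} Consider the affine inequalities defining $P$, including those of $Q$, which are not constant on $E$. They can be satisfied together on $E$, but not strictly. By the theorem of the alternative, a positive combination of some of them vanishes on $E$. Take a minimal such set, with $k+1\ge2$ members. It has rank $k$, so its common zeros in $E$ form a flat $E''\supseteq P\cap E$ of codimension $k$.

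A point of $E$ satisfying these $k+1$ inequalities lies in $E''$. Each $y_i^\nu$ violates at most the $i$-th inequality, so
\[
|I(E)|\le|I(E'')|+k+1\le|I(E'')|+2k.
\]
Since $\pi(E'')=\R^r$, the fibres of $\pi$ in $E''$ have dimension $l-k\ge0$. In particular $2k<b(l,0)\le N(E)$, which proves~\eqref{claim} if $G\cap E''=\emptyset$.

Otherwise put $E'=\aff(G\cap E'')$. Then $I(E')=I(E'')$, and the fibres of $\pi$ in $E'$ have dimension at most $l-k$. By induction and~\eqref{budget},
\[
|I(E)|\le(N(E)-2k)\Theta(A)+2k\le N(E)\Theta(A).\qedhere
\]
\end{proof}

Combining the theorem with Proposition~\ref{prop powers} gives the following.

\begin{cor}[Growth in the number of variables]
If $X$ has rank $d$ and defect $\delta$, then $2^{\delta(n-d)}\le h(X^n)\le(2dn+1)4^{\delta n}$ for all $n\ge1$.
\end{cor}

\begin{cor}[Binding constraints]
Let $X$ have rank $d$ and lattice rank $\rho$. Minimise a convex function $f$ over a nonempty finite intersection of convex subsets of $X$. Then fewer than $(2(d-\rho)+1)4^\rho$ of the constraints give the same infimum.
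\end{cor}

\begin{proof}
If $\mu$ is the infimum, apply Theorem~\ref{thm main} to the constraints together with the set $\{f<\mu\}$. Any subfamily with empty intersection includes this set.
\end{proof}

\section*{Part II: Duality on groups}

\section{Interpolation of convex functions}\label{sec interpolate}

By Example~\ref{ex dyadic}, one generalised affine function need not fit between a concave function and a convex majorant. The inequality can always be certified by boundedly many.

\begin{thm}[Sandwich theorem for groups of finite rank]\label{thm sandwich}
Let $X$ have rank $d$ and lattice rank $\rho$. Let $f,-g:X\to[-\infty,\infty]$ be convex, with $g\le f$. Then there are generalised affine functions $a_1,\dots,a_k$ and $b_1,\dots,b_l$ such that
\[
g\le\min_ib_i\le\max_ia_i\le f,\qquad k+l\le\big(2(d-\rho)+3\big)4^\rho.
\]
In every such group, some pair $f,g$ requires $k+l\ge2^\rho$.
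\end{thm}

A \emph{hemispace} of a flat is a convex subset whose complement in the flat is convex. We first prove the version for sets. The compactness argument in its proof is close to that of~\cite{Ave13}.

\begin{prop}[Stone's lemma for groups]\label{prop stone}
Let $G\subseteq\R^d$ be a subgroup, and let $C_1,C_2$ be convex with $C_1\cap C_2\cap G=\emptyset$. Then there are at most $h(G)$ hemispaces, each containing $C_1$ or $C_2$, whose intersection misses $G$.
\end{prop}

\begin{proof}
We first show that a convex subset $K$ of a flat $E$, with $K\cap G=\emptyset$, lies in finitely many hemispaces of $E$ whose intersection misses $G$. This is clear if $E$ is a point or misses $G$, and we use induction on $\dim E$.

We need finitely many nonconstant affine functions $\ell_i$ on $E$, nonnegative on $K$, which are not all positive at any point of $G\cap E$. If $K$ lies in a hyperplane $\{\ell=0\}$, take $\pm\ell$. Otherwise fix an interior point $o$ of $K$. The affine functions $\ell$ with $\ell(o)=1$ and $\ell\ge0$ on $K$ form a compact set. For such $\ell$ and fixed $\epsilon>0$, consider the compact sets
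\[
\{y\in E:\ell(y)\ge\epsilon,\ |y|\le1/\epsilon\}.
\]
Their intersection lies in the interior of $K$, and so misses $\overline{G\cap E}$. By compactness and Theorem~\ref{thm main}, some $h(G)$ of them have no common point in $G$. Let $\epsilon\to0$, pass to a convergent subsequence, and discard constant limits. This gives the $\ell_i$.

Apply the induction hypothesis to $K\cap\{\ell_i=0\}$ in each hyperplane $\{\ell_i=0\}$. Extend each hemispace $J$ obtained there to $J\cup\{\ell_i>0\}$. These hemispaces contain $K$, and their intersection misses $G$.

Now take $K=C_1\cap C_2$ in $\R^d$, and let $H$ be one of the resulting hemispaces. By the classical Stone lemma, there is a hemispace $H_1\supseteq C_1$ missing $C_2\setminus H$. Likewise there is a hemispace $H_2\supseteq C_2$ missing $H_1\setminus H$. Then $H_1\cap H_2\subseteq H$. Replace each $H$ by such a pair, and reduce the family to at most $h(G)$ members.
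\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm sandwich}]
In $\R^{d+1}$, put
\[
C_1=\conv\{(j(x),t):t>f(x)\},\qquad C_2=\conv\{(j(x),t):t<g(x)\}.
\]
The convex representations of $j(x)$ by given points of $G=j(X)$ form a rational polytope, in which the rational ones are dense. So convexity of $f$ shows that $(j(x),t)\in C_1$ implies $t>f(x)$. The same applies to $C_2$, and hence $C_1\cap C_2$ misses $G\times\R$.

A subspace that meets $G\times\R$ in a discrete group projects injectively to $\R^d$, and its image meets $G$ in a discrete group of the same rank. Thus $\rho(G\times\R)=\rho$. Proposition~\ref{prop stone} gives at most $(2(d-\rho)+3)4^\rho$ hemispaces.

Replace each hemispace $H\supseteq C_1$ by the set $H'$ of points whose upward vertical ray lies in $H$. This is again a hemispace, and $C_1\subseteq H'\subseteq H$. The function $a(x)=\inf\{t:(j(x),t)\in H'\}$ is generalised affine, and $a\le f$. In the same way, the hemispaces containing $C_2$ give functions $b\ge g$. If $\max_ia_i(x)<t<\min_ib_i(x)$, then $(j(x),t)$ lies in all the hemispaces, which is impossible.

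For the lower bound assume $\rho\ge1$. Lift to $X$ a basis of a lattice $G\cap U$ of rank $\rho$. Call a subset sum of this basis even or odd according to its number of terms. Let $f=-1$ on the even sums plus torsion, and $f=\infty$ elsewhere. Let $g=1$ on the odd sums plus torsion, and $g=-\infty$ elsewhere.

At each odd sum, some $a_i$ is at least $1$. Suppose that one $a_i$ is at least $1$ at two odd sums $y\ne y'$. Exchanging a basis element between them gives even sums $z,z'$ with $z+z'=y+y'$. By convexity, $a_i\ge1$ at $2y-z$ and at $2y'-z$. By concavity, $a_i\ge1$ at their midpoint $z'$, contrary to $a_i\le f$. So $k\ge2^{\rho-1}$, and similarly $l\ge2^{\rho-1}$.
\end{proof}

\section{Value functions and ceilings}\label{sec ceiling}

Now let $X$ be any abelian group. Given additive maps $f,g_1,\dots,g_m:X^n\to\Q$, consider the \emph{value function}
\begin{align}\label{value}
v(b)=\inf\{f(x):x\in X^n,\ g_1(x)\ge b_1,\dots,g_m(x)\ge b_m\},\qquad b\in\R^m.
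\end{align}
For $X=\Z$, Blair and Jeroslow~\cite{BJ82} showed that an everywhere finite $v$ is a \emph{Gomory function}. That is, it is built from linear functions by finitely many sums, nonnegative multiples, maxima and ceilings. (Real $b$ are covered by scaling the $g_i$ to be integral and rounding $b$ up.) For mixed-integer programs there are formulas with correction terms~\cite{Bla95} and implicit descriptions~\cite{BMRW17}.

The question in~\cite{BG15} leaves open what an analogue of the ceiling should be. We admit every operation with the properties that make Gomory functions subadditive, and assume no continuity or measurability.

\begin{definition}[Roundings]
A \emph{rounding} is a subadditive function $\phi:\R^k\to\R$ which is nondecreasing in each variable and has $\phi(0)=0$. Let $\mathcal G_k$ be the class of functions obtained from linear functions by finitely many compositions with roundings of at most $k$ variables. The group $X$ \emph{allows a ceiling} if, for some $k$, every everywhere finite function~\eqref{value} lies in $\mathcal G_k$, whatever $n$ and $m$.
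\end{definition}

Gomory functions lie in $\mathcal G_2$.

\begin{thm}[Groups with a ceiling]\label{thm ceiling}
An abelian group allows a ceiling if and only if it is finitely generated modulo torsion or has no homomorphism onto $\Z$. In the first case the usual ceiling suffices. In the second case every everywhere finite value function is a maximum of finitely many linear functions.
\end{thm}

The obstruction comes from one family of mixed-integer programs. Index the coordinates of $\R^{n+1}$ by $0,\dots,n$, let $\Lambda=\{z\in\Z^{n+1}:\sum_iz_i=0\}$, and put
\[
v_n(b)=\min_{z\in\Lambda}\max_i\,(b_i-z_i).
\]
The underlying lattice-free simplex is familiar from lower bounds for split cuts~\cite{CKS90} and their extensions~\cite{DGM20}. The additional point here is that arbitrary roundings are forced to respect the lattice.

\begin{prop}[No formula of bounded arity]\label{prop arity}
If $k<n$, then $v_n\notin\mathcal G_k$.
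\end{prop}

\begin{proof}
Suppose that there is such a formula for $v_n$. Every subformula $F:\R^{n+1}\to\R$ is subadditive, locally bounded and zero at $0$. A rounding with $\phi(e_l)=0$ does not depend on its $l$-th variable, and we delete such arguments. For the others, subadditivity and monotonicity give $\phi(te_l)\ge\frac12\phi(e_l)\min\{t,1\}$ for $t\ge0$.

Let $\one$ be the vector of ones, let $\Gamma=\Lambda+\R\one$, and let $\omega(b)$ be the distance from $b$ to $\Gamma$ in the maximum norm. Every subformula $F$ has a constant $C$ with
\begin{align}\label{rigid}
\min\{F(b)+F(-b),1\}\le C\omega(b).
\end{align}
Indeed, this holds for $v_n$ with $C=2$. It passes from $F=\phi(F_1,\dots,F_s)$ to each $F_l$, because the numbers $u_l=F_l(b)+F_l(-b)$ are nonnegative and $F(b)+F(-b)\ge\phi(u)\ge\phi(u_le_l)$.

By~\eqref{rigid}, $F(\gamma)+F(-\gamma)=0$ for $\gamma\in\Gamma$, and hence $F(b+\gamma)=F(b)+F(\gamma)$. Being locally bounded, $F$ agrees on $\Gamma$ with a linear function $\lambda_F$. The difference $p_F=F-\lambda_F$ is $\Gamma$-periodic, bounded and subadditive, and therefore nonnegative. By~\eqref{rigid} it is also Lipschitz. Consequently,
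\[
\sigma_i(F)=\sup_{\tau>0}\frac{p_F(-\tau e_i)}{\tau}=\lim_{\tau\downarrow0}\frac{p_F(-\tau e_i)}{\tau}<\infty.
\]
(For the equality, cut a fixed segment into steps of length $\tau$ and a remainder.) Put $b^0=-ne_0$. Since $b^0+ne_i\in\Lambda$, we have
\begin{align}\label{slopes}
p_F(b^0)\le n\,\sigma_i(F),\qquad 0\le i\le n.
\end{align}

We claim that for every subformula, either $p_F=0$ or one of the inequalities~\eqref{slopes} is strict. This is clear for linear $F$. Let $F=\phi(F_1,\dots,F_s)$ with $s<n$, where the claim holds for each $F_l$.

The forms $\lambda_{F_l}$ have a common zero $w\notin\R\one$. Each $F_l$ is bounded on $\R w$. Hence so is $F$, and $\lambda_F(w)=0$. Subtract a multiple of $\one$ from $w$ to get $\bar w\ne0$ with coordinate sum zero, and choose $i_0$ with $\bar w_{i_0}>0$. For small $\tau>0$, the vector $y=\one-e_{i_0}+\tau\bar w$ has positive entries with sum $n$. By the claim for $F_l$,
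\[
p_{F_l}(b^0)<\sum_iy_i\sigma_i(F_l)\qquad\text{whenever }p_{F_l}\ne0.
\]
Subtract a small positive multiple of $\one$ from $y$, keeping these inequalities and $y>0$. Now $\sum_iy_i<n$, and $b^0+y=\gamma+\tau w$ with $\gamma\in\Gamma$.

For a large integer $M$ we have $p_{F_l}(b^0)\le\sum_iMp_{F_l}(-y_ie_i/M)$ for every $l$. Adding the linear parts gives
\[
F_l(b^0)\le F_l(\gamma)+\sum_iMF_l(-y_ie_i/M).
\]
As $\phi$ is nondecreasing and subadditive, $F$ satisfies the same inequality. Removing its linear part, and using $\lambda_F(w)=0$, we obtain $p_F(b^0)\le\sum_iy_i\sigma_i(F)$.

If all of~\eqref{slopes} are equalities, then $\sum_iy_i<n$ forces $p_F(b^0)=0$, and so $\sigma_i(F)=0$ for all $i$. Then $p_F$ vanishes on the negative orthant, and by periodicity everywhere. This proves the claim.

Finally take $F=v_n$, for which $\lambda_F(b)=\sum_ib_i/(n+1)$. We have $v_n(b^0)=0$, since an integer vector exceeding $b^0$ in every coordinate has positive sum. So $p_F(b^0)=n/(n+1)$. On the other hand, $v_n(-\tau e_i)\le0$ gives $\sigma_i(F)\le1/(n+1)$ for every $i$. This contradicts the claim.
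\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm ceiling}]
Additive maps to $\Q$ vanish on torsion, so the first case is the theorem of Blair and Jeroslow.

Suppose that $X$ has no homomorphism onto $\Z$. Then neither has the image of $X^n$ under $(f,g_1,\dots,g_m)$, so this image is dense in its real span $U$. If $v$ is finite, some $x$ has $g_i(x)\ge1$ for all $i$. Hence strictly feasible points are dense in the feasible set of the corresponding linear program over $U$, and $v$ is the value function of that program. By linear programming duality it is a maximum of finitely many linear functions.

Suppose that neither condition holds. Then $X$ maps onto $\Z$. It also maps onto a noncyclic, hence dense, subgroup $D\subseteq\Q$. In finite rank, some coordinate of $j$ does this. In infinite rank, send an independent sequence to $1,\frac12,\frac13,\dots$ and extend linearly over $\Q$. Thus $X^{n+1}$ maps onto $\Lambda\times D$, and
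\[
v_n(b)=\inf\{t:(z,t)\in\Lambda\times D,\ z_i+t\ge b_i\text{ for all }i\}
\]
is an everywhere finite value function over $X$, for every $n$. By Proposition~\ref{prop arity}, no class $\mathcal G_k$ contains them all.
\end{proof}

\begin{remark}
Both $\Z$ and $\Q$ allow a ceiling, but $\Z\times\Q$ does not. In particular, no finite list of roundings extends the Blair--Jeroslow theorem to mixed-integer programming. \qede
\end{remark}

\section{Conclusion}

The number of constraints in a certificate and the number of pieces in a sandwich are exponential in the lattice rank of a group, and at most linear in the remaining dimensions. In this sense non-divisibility accounts for the difficulty of integer programming.

Two questions remain. The best base in Theorem~\ref{thm main} lies between $9^{1/3}$ and $4$, and we do not know its value. Also, our theorem bounds certificates rather than running times. Given suitable access to the sections of a group, can linear programs over it be solved in time $2^{O(\rho)}$ times a polynomial?

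\end{document}
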